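# The Minimax Regret of Bounded Convex Losses on Every Norm Ball, With or Without Lipschitz Continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of online convex optimization is understood in every norm when the losses are Lipschitz. No comparable theory has been available when only the values of the losses are bounded. We determine the minimax regret of $[0,1]$-valued convex losses on the unit ball of an arbitrary norm, for every Lipschitz constant $\gamma\in[1,\infty]$ and every horizon $T$, up to a dimension-free factor $O(\log^{3/2}T)$. The answer is governed by the largest quadratic variation of a martingale in the ball, measured in a Hellinger-type distance. Follow-the-regularized-leader attains it with one subgradient per round. We also show that an arbitrary convex set admits sublinear regret against all bounded convex losses if and only if it does so against Lipschitz losses and its Minkowski asymmetry is finite.

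We then evaluate the regret up to constants on several domains. On $\ell_p$ and Schatten-$p$ balls with $1\le p<\infty$, the Lipschitz constant has no effect on the rate. For $1<p<2$ this improves the dimension-free bound from $T^{3/4}$ to the optimal $\sqrt T$. Over all 2-uniformly convex norms, the worst-case rate is $\sqrt{T\log T}$.

## 1. Introduction

Online convex optimization [1] is a basic model of learning, and its regret bounds also give sample complexity bounds for stochastic convex optimization. The standard guarantees are proportional to the Lipschitz constant of the loss. This constant can be far larger than the maximum value of the loss. For the squared Hellinger loss between probability vectors it is infinite.

For Lipschitz losses, Sridharan and Tewari [2] and Srebro, Sridharan and Tewari [3] showed that martingale inequalities determine the regret in any norm, and that mirror descent is always nearly optimal. Rakhlin and Sridharan [4] asked whether regret can be controlled by the values of the losses instead of their gradients. They obtained the dimension-free bound $O(\sqrt{T\log T})$ on the Euclidean ball. Feldman [5] showed that this setting is delicate: empirical risk minimization can fail on a two-dimensional disc with any number of samples. For other norms, the general-purpose bounds either grow polynomially with the dimension or lose a power of $T$. To our knowledge, the optimal rate was open even for $\ell_p$ balls with $1\le p<2$.

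We solve this problem for all norms, up to logarithmic factors in $T$. First, we define the *Hellinger energy* of a convex set and construct a learner whose regret is bounded by it. Second, we prove that on a norm ball no learner improves on this bound by more than $O(\log^{3/2}T)$. Third, we show that in every norm the regret grows at most like the square root of the Lipschitz constant when the maximum value is fixed. Fourth, we characterize the convex sets, symmetric or not, on which bounded convex losses are learnable.

In Section 6 we apply these results to specific domains, where the upper and lower bounds match without logarithmic gaps. One example is the $\ell_1$ ball in $\mathbb R^d$, on which the regret is $\Theta(\min\{T,\sqrt{T\log d}\})$ with no Lipschitz assumption.

## 2. Related Work

Regret bounds for non-Lipschitz losses have been derived by shrinking the domain, by exponential weights, and by regularizers adapted to the boundary.

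A $[0,1]$-valued convex function on a ball is $O(1/\lambda)$-Lipschitz on the ball shrunk by the factor $1-\lambda$. This observation, used by Flaxman, Kalai and McMahan [6], turns a Lipschitz regret bound $R$ into the bound $O(\sqrt{TR})$. In particular, $\sqrt T$ becomes $T^{3/4}$. Continuous exponential weights gives $O(\sqrt{dT\log T})$ in dimension $d$ [7].

The method of [4] uses a self-concordant barrier and a lemma of Nesterov [8] on positive concave functions. Our reduction to nonnegative affine functions rests on the same observation. The logarithmic loss on the simplex and on density matrices is treated in [9, 10]. Losses that are Lipschitz relative to a given regularizer are treated in [11].

For Lipschitz losses, the regularizers of [2, 3] come from Pisier's construction of uniformly convex functions by optimizing over martingales [12]. Gatmiry, Schneider and Jegelka [13] obtain the best coefficient of $\sqrt T$ up to a constant. Our regularizer follows Pisier's construction, with the norm replaced by a distance that magnifies the neighborhood of the boundary.

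Our lower bound adapts the block adversary and the expert construction of Ben-David, Pál and Shalev-Shwartz [14], and the sequential chaining of Rakhlin, Sridharan and Tewari [15]. Jia, Polyanskiy and Rakhlin [16] use covers on the square-root scale for the logarithmic loss. The additional difficulty here is that the adversary cannot play the linearized losses, because they are not uniformly bounded.

## 3. Preliminaries

Let $K$ be a nonempty convex subset of a real vector space of any dimension. For a function $\varphi$ on $K$, write $\operatorname{osc}\varphi=\sup\varphi-\inf\varphi$. The letters $C$ and $c$ denote positive absolute constants, and $\log$ is the natural logarithm.

**Definition 1 (Test).** A *test* is an affine function $e:K\to[0,1]$. For $1\le\gamma<\infty$, it is a *$\gamma$-test* if $\operatorname{osc}e\le\gamma\inf e$. Every test is an $\infty$-test.

**Definition 2 (Lipschitzness).** Let $d_K(x,y)=\sup_e|e(x)-e(y)|$, with the supremum over all tests. A function $f$ is *$\gamma$-Lipschitz* if $|f(x)-f(y)|\le\gamma\,d_K(x,y)$ on $K$. The value $\gamma=\infty$ imposes no condition.

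On the unit ball of a norm, $d_K(x,y)=\|x-y\|/2$, so this is the usual notion.

**Definition 3 (Minimax Regret).** In each round $t=1,\dots,T$, a deterministic learner chooses $x_t\in K$ and then observes a convex $\gamma$-Lipschitz loss $f_t:K\to[0,1]$. The minimax regret is
$$V_T(K,\gamma)=\inf_{\text{learner}}\ \sup_{f_1,\dots,f_T}\ \sup_{u\in K}\ \sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$

Other maximum values, and Lipschitz constants below $1$, reduce to this definition by scaling. On i.i.d. losses, the average of the learner's points has expected excess risk at most its regret bound divided by $T$ [17].

**Definition 4 (Asymmetry).** The *weight* of $u\in K$ in $x\in K$ is
$$\omega_u(x)=\sup\{\lambda\in[0,1]:x\in\lambda u+(1-\lambda)K\}.$$
The *asymmetry* of $K$ is $s(K)=\inf_{x\in K}\sup_{u\in K}1/\omega_u(x)$.

For a convex body, $s(K)$ is one plus the Minkowski measure of asymmetry. Every norm ball has $s(K)\le2$. Convexity of $K$ implies that $\omega_u$ is concave. Every nonnegative affine function $a$ on $K$ satisfies $a(x)\ge\omega_u(x)a(u)$.

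## 4. Formulation of the Hellinger Energy

**Definition 5 (Tree).** A *tree in $K$* is a finite rooted tree whose nodes $v$ carry points $x_v\in K$. Each internal node has two children $v+$ and $v-$, and $x_v=(x_{v+}+x_{v-})/2$.

A *random path* moves from the root to a leaf by fair coin tosses. We write $\mathbb E\sum_v$ for the expected sum over its internal nodes. Given that the path visits $v$, its final point has mean $x_v$.

**Definition 6 (Hellinger Energy).** For $\varepsilon>0$, let
$$h_{\gamma,\varepsilon}(y,z)=\sup\left\{\frac{(e(y)-e(z))^2}{e(y)+e(z)}:\ e\text{ is a }\gamma\text{-test},\ |e(y)-e(z)|\ge\varepsilon\right\},$$
with $\sup\emptyset=0$. The energy of a tree is $\mathbb E\sum_vh_{\gamma,\varepsilon}(x_{v+},x_{v-})$. Let $\mathcal E_\gamma(\varepsilon)$ be its supremum over all trees in $K$, and put
$$Q_T(K,\gamma)=\inf_{\varepsilon>0}\Big\{\varepsilon T+\sqrt{T\,\mathcal E_\gamma(\varepsilon)}\Big\}.$$

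The fraction in this definition is within a factor of two of $(\sqrt{e(y)}-\sqrt{e(z)})^2$, which explains the name.

### 4.1. Two Estimates for the Energy

When a test $e$ is attached to a node $v$, we name the children so that $e(x_{v\pm})=m_v\pm g_v$ with $0\le g_v\le m_v$. The fraction in Definition 6 then equals $2g_v^2/m_v$. We call it the *cost* of the node, and we call $g_v$ the *half-gap*.

Suppose that $e$ is a $\gamma$-test and $g_v\ge\varepsilon$. The rescaled test $(e-\inf e)/\operatorname{osc}e$ has half-gap $\tilde g_v=g_v/\operatorname{osc}e\ge g_v$. Since $m_v\ge\varepsilon$ and $m_v\ge(\operatorname{osc}e)/\gamma$,
$$2g_v^2/m_v\le2\min\{\gamma,1/\varepsilon\}\,\tilde g_v^2.\tag{1}$$

For a bounded function $\varphi$ on $K$, call $\varphi(x_v)-\frac12\varphi(x_{v+})-\frac12\varphi(x_{v-})$ its *drop* at $v$. Drops of concave functions are nonnegative. By telescoping,
$$\mathbb E\sum_v(\text{drop of }\varphi\text{ at }v)\le\operatorname{osc}\varphi.\tag{2}$$

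## 5. Minimax Regret Analysis

Subsection 5.1 bounds the regret by the energy, and Subsection 5.2 proves the converse. Subsection 5.3 treats learnability on general convex sets. The lemmas are proved in Appendix A.

### 5.1. Upper Bound

**Lemma 1.** Let $f:K\to[0,1]$ be convex and $\gamma$-Lipschitz. Suppose that $\omega_u(x)>0$ for every $u\in K$. Then there is an affine function $a\ge0$ on $K$ with $a(x)=1$, $\operatorname{osc}a\le\gamma$, and $f(x)-f(u)\le a(u)-1$ for all $u\in K$.

The function $a$ is determined by one subgradient of $f$ at $x$.

**Theorem 1.** If $s=s(K)$ is finite, then for every $\gamma\in[1,\infty]$ and $\varepsilon>0$,
$$V_T(K,\gamma)\le4s\varepsilon T+7\sqrt{sT\,\mathcal E_\gamma(\varepsilon)}.$$

*Proof.* Write $h=h_{\gamma,\varepsilon}$ and $\mathcal E=\mathcal E_\gamma(\varepsilon)$, and assume $\mathcal E<\infty$. It suffices to prove the bound for every $s>s(K)$. Fix $\bar x\in K$ with $\omega_u(\bar x)\ge1/s$ for all $u$.

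Let $W(x)\in[0,\mathcal E]$ be the supremum of the energies of trees with root point $x$. Joining two trees under a new root gives
$$W\Big(\frac{y+z}2\Big)\ge\frac{W(y)+W(z)}2+h(y,z).\tag{3}$$

Fix $\eta>0$ and put $\lambda=s(2\varepsilon+6\eta)$. We show that
$$V_T(K,\gamma)\le\mathcal E/\eta+2\lambda T.\tag{4}$$
Optimizing $\eta$ then proves the theorem, because $2\sqrt{12}<7$. Inequality (4) is trivial if $\lambda>1/2$, so let $\lambda\le1/2$.

The learner is follow-the-regularized-leader with regularizer $-W$, shrunk toward $\bar x$. Fix a tolerance $\tau>0$. In round $t$, put
$$F_t=W+\eta\sum_{i<t}a_i,\qquad\Phi_t=\sup_KF_t.$$
The learner picks $z_t\in K$ with $F_t(z_t)\ge\Phi_t-\tau$ and plays $x_t=(1-\lambda)z_t+\lambda\bar x$. Since $\omega_u(x_t)\ge\lambda/s$, Lemma 1 applies to $f_t$ at $x_t$ and defines $a_t$.

By (3), every $z\in K$ satisfies $\Phi_t\ge\frac12F_t(z)+\frac12F_t(z_t)+h(z,z_t)$. Hence $F_t(z)\le\Phi_t+\tau-2h(z,z_t)$, and
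$$\Phi_{t+1}\le\Phi_t+\tau+\sup_{z\in K}\big[\eta a_t(z)-2h(z,z_t)\big].\tag{5}$$

Put $b=a_t(z_t)$ and $A=\sup a_t$. We have $(1-\lambda)b+\lambda a_t(\bar x)=1$. Therefore
$$b\le\frac1{1-\lambda}-\lambda a_t(\bar x)\le2,\qquad1\le A\le s\,a_t(\bar x)\le s/\lambda.$$
In particular, $\theta:=\eta A\le1$. The function $(1+a_t)/(2A)$ is a $\gamma$-test.

Fix $z$ and let $\Delta=a_t(z)-b$. If $\Delta\ge2\varepsilon A$, this test is admissible in $h(z,z_t)$. The inequality $\Delta^2/B\ge2\theta\Delta-\theta^2B$, with $B=2+2b+\Delta$, then gives
$$2h(z,z_t)\ge\frac{\Delta^2}{A(2+2b+\Delta)}\ge\frac{\theta\Delta-2\theta^2(1+b)}A\ge\eta\Delta-6\eta^2A.$$
If $\Delta<2\varepsilon A$, we use $h\ge0$. In both cases,
$$\eta a_t(z)-2h(z,z_t)\le\eta\big[b+(2\varepsilon+6\eta)A\big]\le\eta\big[b+\lambda a_t(\bar x)\big]\le\frac\eta{1-\lambda}\le\eta(1+2\lambda).$$

Summing (5) and using $0\le W\le\mathcal E$, we obtain for every $u\in K$
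$$\eta\sum_{t=1}^Ta_t(u)\le\Phi_{T+1}\le\mathcal E+T\tau+\eta T(1+2\lambda).$$
By Lemma 1, the regret against $u$ is at most $\sum_t(a_t(u)-1)$. Letting $\tau\to0$ proves (4). ∎

### 5.2. Lower Bound

If every test is constant, all energies vanish. In this subsection we therefore assume that a nonconstant test exists. The first lemma records what affine losses can force.

**Lemma 2.** We have $V_T(K,1)\ge\sqrt{T/12}$. If $\varepsilon\ge8V_T(K,1)/T$, then every tree, with arbitrary tests attached to its nodes, satisfies
$$\mathbb E\sum_vg_v^2\,\mathbf 1\{g_v\ge\varepsilon\}\le2\varepsilon^2T.$$

Applying this lemma at horizon $n$ to the rescaled tests in (1) gives
$$\mathcal E_\gamma(2\varepsilon)\le4\min\{\gamma,1/\varepsilon\}\,\varepsilon^2n\qquad\text{whenever }\varepsilon\ge8V_n(K,1)/n.\tag{6}$$

To profit from a small denominator $m_v$, the adversary needs steep losses of the form $(1-e/w)_+$. Such a loss is affine only where $e\le w$. A tree controls the mean of $e$ over its leaves, but individual leaves may have much larger values. The next definition excludes this, and a chaining argument will connect it to trees.

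**Definition 7 (Shattering).** Fix $\gamma$ and a scale $(\rho,\varepsilon)$ with $\rho,\varepsilon>0$. A set $S\subseteq K$ *shatters depth $0$* if it is nonempty. It *shatters depth $n+1$* if there are a $\gamma$-test $e$ and numbers $0\le l<r\le w\le1$ with
$$r-l\ge\max\{\varepsilon,\rho\sqrt w\}$$
such that $\{u\in S:e(u)\le l\}$ and $\{u\in S:r\le e(u)\le w\}$ both shatter depth $n$. Let $\dim_{\rho,\varepsilon}(S)$ be the supremum of the shattered depths, with $\dim_{\rho,\varepsilon}(\emptyset)=-1$.

**Lemma 3.** If $K$ shatters depth $n$ at scale $(\rho,\varepsilon)$ and $n\le T$, then
$$V_T(K,\gamma)\ge\tfrac1{16}\min\{\varepsilon T,\ \rho\sqrt{nT}\}.$$

A *predictor* assigns a number $\hat y_t$ to each finite sequence of tests $e_1,\dots,e_t$.

**Lemma 4.** Let $\rho\le1$ and $D=\dim_{\rho,\varepsilon}(K)<\infty$. There is a family of at most $(3T/\rho)^D$ predictors with the following property. For every $u\in K$ and every sequence of at most $T$ $\gamma$-tests, some predictor in the family satisfies
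$$0\le e_t(u)-\hat y_t\le2\varepsilon+6\rho\sqrt{e_t(u)}\qquad\text{for all }t.\tag{7}$$

**Theorem 2.** For every convex set $K$, every $\gamma\in[1,\infty]$ and every $T$,
$$Q_T(K,\gamma)\le32\sqrt\gamma\,V_T(K,1)\qquad\text{and}\qquad Q_T(K,\gamma)\le C\log^{3/2}(3T)\,V_T(K,\gamma).$$

*Proof.* The first inequality follows from (6) with $n=T$ and $\varepsilon=8V_T(K,1)/T$.

For the second, write $V=V_T(K,\gamma)$, and let $\varepsilon$ be the power of two with $16V<\varepsilon T\le32V$. It suffices to prove
$$\mathcal E_\gamma(32\varepsilon)\le C\varepsilon^2T\log^3T.\tag{8}$$
The left side vanishes if $\varepsilon\ge1$, so let $\varepsilon=2^{-J}$ with $J\ge1$. Lemma 2 gives $\varepsilon>4/\sqrt T$. Hence $J\le\log T$ and $3T/\varepsilon\le T^2$.

*Step 1: covers.* Put $\rho_i=2^{-i}$, and let $D_i=\dim_{\rho_i,\varepsilon}(K)$ for $1\le i\le J$. If $D_i\ge T$, Lemma 3 would give $V\ge\varepsilon T/16$, which is false. So Lemma 3 applies with $n=D_i$ and yields $D_i\le\varepsilon^2T/\rho_i^2$. Let $\mathcal P_i$ be the family from Lemma 4. Let $\mathcal P_0$ contain only the zero predictor, which satisfies (7) with $\rho_0=1$. Then
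$$H_i:=\log\big(|\mathcal P_i||\mathcal P_{i-1}|\big)\le3\varepsilon^2T\log T/\rho_i^2.\tag{9}$$

*Step 2: the energy as a correlation.* Take a tree. Attach to some of its nodes $\gamma$-tests with $g_v\ge16\varepsilon$, and call these nodes *active*. The quantity $\mathcal E_\gamma(32\varepsilon)$ is the supremum, over all such choices, of the expected total cost of the active nodes on a random path.

Let $v_1,v_2,\dots$ be the first $T$ active nodes on the path, or all of them if there are fewer. Denote their tests, means and half-gaps by $e_t,m_t,g_t$. Let $\sigma_t=\pm1$ be the move at $v_t$, let $u$ be the final point, and put $y_t=e_t(u)$. Given $v_t$, the mean of $y_t$ is $m_t$ and the mean of $\sigma_ty_t$ is $g_t$. With $\beta_t=g_t/m_t$, it follows that
$$\Gamma:=\mathbb E\sum_t\frac{g_t^2}{m_t}=\mathbb E\sum_t\beta_t^2m_t=\mathbb E\sum_t\beta_t\sigma_ty_t.$$

*Step 3: chaining.* For each path and each $i$, choose $\hat y^i\in\mathcal P_i$ satisfying (7). Let $i_t\le J$ be the least $i\ge0$ with $\rho_i\sqrt{m_t}\le\varepsilon$. This index depends only on $v_t$. Decompose
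$$y_t=(y_t-\hat y_t^{i_t})+\sum_{i=1}^J\mathbf 1\{i\le i_t\}(\hat y_t^i-\hat y_t^{i-1}).$$
By (7) and Jensen's inequality,
$$\mathbb E\big[|y_t-\hat y_t^{i_t}|\ \big|\ v_t\big]\le2\varepsilon+6\rho_{i_t}\sqrt{m_t}\le8\varepsilon\le g_t/2.$$
So the first term contributes at most $\Gamma/2$.

Now fix $i$, and put $c_t=\beta_t\mathbf 1\{i\le i_t\}(\hat y_t^i-\hat y_t^{i-1})$. Both predictions lie below $y_t$, so
$$|\hat y_t^i-\hat y_t^{i-1}|\le2\varepsilon+6\rho_{i-1}\sqrt{y_t}.$$
When $i\le i_t$, we have $\varepsilon<\rho_{i-1}\sqrt{m_t}$. The conditional $L^2$ norm of this difference given $v_t$ is then at most $8\rho_{i-1}\sqrt{m_t}=16\rho_i\sqrt{m_t}$. Hence $\mathbb E\sum_tc_t^2\le256\rho_i^2\Gamma$.

If the chosen pair of predictors is replaced by a fixed pair, then $c_t$ is determined by $v_t$. For a fixed pair and any $\theta>0$, we therefore have
$$\mathbb E\exp\Big(\theta\sum_t\sigma_tc_t-\frac{\theta^2}2\sum_tc_t^2\Big)\le1.$$
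Sum this over all pairs and apply Jensen's inequality. For the chosen pair this gives
$$\mathbb E\sum_t\sigma_tc_t\le\inf_{\theta>0}\Big\{\frac{H_i}\theta+128\,\theta\rho_i^2\Gamma\Big\}\le40\,\varepsilon\sqrt{\Gamma T\log T},$$
where the last step uses (9). Thus $\Gamma\le\Gamma/2+40J\varepsilon\sqrt{\Gamma T\log T}$, and
$$\Gamma\le\Gamma_0:=6400\,\varepsilon^2T\log^3T.$$

*Step 4: the remaining nodes.* By Lemma 2, the expected number of active nodes on the path is at most $2T/256$. So the path has more than $T$ active nodes with probability at most $1/2$. This bound and the bound $\Gamma\le\Gamma_0$ hold in every subtree. Let $\Gamma^*$ be the maximum, over the finitely many subtrees, of the expected sum of $g_v^2/m_v$ over all active nodes on a random path. Then $\Gamma^*\le\Gamma_0+\Gamma^*/2$. The expected total cost is at most $2\Gamma^*\le4\Gamma_0$, which proves (8). ∎

Theorems 1 and 2, with $s(K)\le2$, give the main result.

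**Corollary 1.** Let $K$ be the unit ball of any norm. For every $\gamma\in[1,\infty]$ and every $T$,
$$\frac{c\,Q_T(K,\gamma)}{\min\{\sqrt\gamma,\ \log^{3/2}(3T)\}}\ \le\ V_T(K,\gamma)\ \le\ 10\,Q_T(K,\gamma).$$
Moreover, $V_T(K,\gamma)\le320\sqrt\gamma\,V_T(K,1)$.

The usual analysis gives the factor $\gamma$ in the last inequality. The adversaries in Lemmas 2 and 3 ignore the learner's choices, so the lower bound also holds for the expected regret of randomized learners.

### 5.3. Learnability on General Convex Sets

**Theorem 3.** Let $K$ be any convex set and $s=s(K)$.

(a) $V_T(K,\infty)\ge T(1-T/s)$.

(b) If $\varepsilon>0$ and $V_n(K,1)\le\varepsilon n/8$, then $V_T(K,\gamma)\le22s\varepsilon T$ for all $T\ge n\min\{\gamma,1/\varepsilon\}$.

Consequently, $V_T(K,\infty)=o(T)$ if and only if $s(K)<\infty$ and $V_T(K,1)=o(T)$.

*Proof.* For (a), fix $0<s'<s$. Given $x_t$, choose $u_t$ with $\omega_{u_t}(x_t)<1/s'$, and play the convex loss $f_t=(1-T\omega_{u_t})_+$. The learner loses at least $1-T/s'$ in every round. Each $u_t$ has weight at least $1/T$ in the average of $u_1,\dots,u_T$, so this average has zero loss. Let $s'\to s$.

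For (b), inequality (6) gives $\mathcal E_\gamma(2\varepsilon)\le4\varepsilon^2T$. Theorem 1 then bounds the regret by $(8s+14\sqrt s)\varepsilon T\le22s\varepsilon T$.

The last assertion follows from (a), (b) and $V_T(K,1)\le V_T(K,\infty)$. ∎

## 6. Evaluation on Specific Domains

### 6.1. Uniformly Convex Norms

Consider the following conditions on a norm, where $q\ge2$, $\mu>0$, $1<\nu\le2$ and $M>0$:
$$\tfrac12\big(\|x+y\|^q+\|x-y\|^q\big)\ge\|x\|^q+\mu\|y\|^q\quad\text{for all }x,y,\tag{UC}$$
$$\|x+y\|+\|x-y\|\le2+M\|y\|^\nu\quad\text{for all }\|x\|\le1\text{ and all }y.\tag{US}$$

**Theorem 4.** Let $K$ be the unit ball. Under (UC),
$$V_T(K,\infty)=O\big(T^{1-1/q}\log^{1/q}(3T)\big).$$
Under (UC) and (US), $V_T(K,\infty)=O(T^{1-1/q})$. The constants depend only on the parameters in these conditions.

*Proof.* A test has the form $\alpha-\beta\ell$, where $\ell$ is a linear functional of norm one and $0\le\beta\le\min\{\alpha,1-\alpha\}$. Consider a node with children $x\pm y$ at which the test has $2g_v\ge\varepsilon$. Put $\delta=1-\ell(x)$ and $r(x)=1-\|x\|^q$. The cost is at most $\ell(y)^2/\delta$, and
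$$\varepsilon\le|\ell(y)|\le\min\{\|y\|,\delta\},\qquad r(x)\le q(1-\|x\|)\le q\delta.$$
By (UC), $r(x)>0$, and for concave increasing $\psi$ the drop of $\psi\circ r$ is at least $\mu\psi'(r(x))\|y\|^q$.

For the first claim, the cost is at most
$$\frac{\|y\|^2}\delta\le(q+1)\,\varepsilon^{2-q}\frac{\|y\|^q}{r(x)+\varepsilon}.$$
Apply (2) with $\psi(r)=\log(r+\varepsilon)$ to get $\mathcal E_\infty(\varepsilon)\le\frac{q+1}\mu\varepsilon^{2-q}\log(1+1/\varepsilon)$. Then take $\varepsilon=(\log(3T)/T)^{1/q}$ in Theorem 1.

For the second claim, let $j$ be a functional of norm one with $j(x)=\|x\|$. For real $\tau$, condition (US) gives
$$\tau(\ell-j)(y)=\ell(x+\tau y)+j(x-\tau y)-\ell(x)-j(x)\le2\delta+M\|\tau y\|^\nu.$$
Taking $\|\tau y\|=\delta^{1/\nu}$ with either sign of $\tau$ yields $|(\ell-j)(y)|\le(2+M)\delta^{1-1/\nu}\|y\|$. So the cost is at most
$$\frac{2j(y)^2}\delta+2(2+M)^2\delta^{1-2/\nu}\|y\|^2.\tag{10}$$

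Put $\zeta=1-\|x\|\le\min\{1,\delta\}$. Since $0\le1-\|x\pm y\|\le\zeta\mp j(y)$, the drop of the concave function $\sqrt{1-\|\cdot\|}$ is at least
$$\sqrt\zeta-\tfrac12\sqrt{\zeta-j(y)}-\tfrac12\sqrt{\zeta+j(y)}\ge\frac{j(y)^2}{8\zeta^{3/2}}\ge\frac{j(y)^2}{8\delta}.$$
By (2), the first term of (10) contributes at most $16$ to the energy.

For the second term, put $\kappa=2-2/\nu\in(0,1]$. Then $\delta^{\kappa-1}\|y\|^2\le q\,\varepsilon^{2-q}r(x)^{\kappa-1}\|y\|^q$. Apply (2) with $\psi(r)=r^\kappa$. Altogether $\mathcal E_\infty(\varepsilon)=O(1+\varepsilon^{2-q})$, and we take $\varepsilon=T^{-1/q}$. ∎

### 6.2. $\ell_p$ and Schatten Balls

**Corollary 2.** Let $d\ge2$. Let $K$ be the unit ball of $\ell_p^d$, or of the Schatten-$p$ norm on real $d\times d$ matrices. For every $\gamma\in[1,\infty]$, up to constants depending only on $p$,
$$V_T(K,\gamma)\asymp\begin{cases}\min\{T,\sqrt{T\log d}\},&p=1,\\ \sqrt T,&1<p\le2,\\ \min\{T^{1-1/p},\ d^{1/2-1/p}\sqrt T\},&2<p<\infty.\end{cases}$$

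*Proof.* For the upper bounds, take $\gamma=\infty$. The $\ell_p^d$ ball is the image of the Schatten ball under the diagonal map, and losses pull back along affine maps. So it suffices to treat matrices.

For $1<p\le2$, the Schatten-$p$ norm satisfies [18, 19]
$$\tfrac12\big(\|x+y\|^2+\|x-y\|^2\big)\ge\|x\|^2+(p-1)\|y\|^2,$$
$$\tfrac12\big(\|x+y\|^p+\|x-y\|^p\big)\le\|x\|^p+\|y\|^p.$$
Both inequalities are reversed for $p\ge2$. Thus (UC) holds with $q=\max\{p,2\}$ and (US) holds with $\nu=\min\{p,2\}$, and Theorem 4 applies. For $p>2$, the second term of (10) is also $O(\|y\|_2^2)$, where $\|\cdot\|_2$ is the Frobenius norm. Applying (2) to $-\|\cdot\|_2^2$ gives $\mathcal E_\infty(\varepsilon)=O(d^{1-2/p})$ for every $\varepsilon$.

For $p=1$, the ball is the image of the real $2d\times2d$ density matrices under the map that returns twice the upper right block. A tree in the ball lifts to density matrices by lifting its leaves and averaging. A test lifts to $X\mapsto\operatorname{tr}(EX)$ with $0\preceq E\preceq I$. By Holevo's bound [20], the drop of the von Neumann entropy at $v$ is at least the mutual information between a fair sign $\sigma$ and a Bernoulli variable of mean $m_v+\sigma g_v$. This information is at least
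$$\tfrac12\sum_{\sigma=\pm1}(m_v+\sigma g_v)\log(1+\sigma g_v/m_v)\ge\frac{g_v^2}{2m_v}.$$
By (2), $\mathcal E_\infty(\varepsilon)\le4\log(2d)$ for every $\varepsilon$. Theorem 1 now gives the remaining upper bounds.

For the lower bounds, take $\gamma=1$, and let $x_i$ denote the $i$-th coordinate or diagonal entry. The $1$-tests $(3+x_i)/4$ show that the points with first $n$ coordinates $\pm n^{-1/p}$ shatter depth $n$ with $\rho=\varepsilon=n^{-1/p}/2$. Use Lemma 3 with $n=1$ for $1<p\le2$, and with $n=\min\{d,T\}$ for $p>2$.

For $p=1$, let $n=\min\{T,\lfloor\log_2d\rfloor\}$, and index $2^n$ basis vectors by strings $\sigma\in\{\pm1\}^n$. The $1$-tests $(3+\sum_\sigma\sigma_tx_\sigma)/4$, for $1\le t\le n$, show that these vectors shatter depth $n$ with $\rho=\varepsilon=1/2$. ∎

The same entropy bound shows that the simplex with $d$ vertices has $Q_T(K,\infty)=O(\sqrt{T\log d})$. Its asymmetry is $d$, so Theorem 3(a) gives regret at least $T/2$ for $T\le d/2$. Hence the asymmetry cannot be omitted from Theorem 1.

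### 6.3. Domains on Which the Lipschitz Constant Matters

**Theorem 5.**

(a) For every large $T$, some finite-dimensional norm satisfies (UC) with $q=2$ and $\mu=1/3$, and its unit ball has $V_T(K,\infty)\ge c\sqrt{T\log T}$.

(b) For $2\le q<\infty$, let $K_q=\{(z,y)\in\mathbb R\times\ell_q:\|y\|_q\le1,\ |z|+\|y\|_\infty\le1\}$. Up to absolute constants,
$$V_T(K_q,\gamma)\asymp\min\{\gamma^{1/q}T^{1-1/q},\ T^{1-1/(q+1)}\}.$$

*Proof.* (a) Put $\rho=T^{-1/6}$ and $\delta_t=(1-\rho^2)^t/2$. Let $n$ be the number of integers $t\ge0$ with $\delta_t\ge\rho^2$. Then $n\asymp\rho^{-2}\log T$, so $n\le T$ for large $T$.

Take a complete binary tree of depth $n$. Take orthonormal vectors $b_*$ and $b_v$, with one $b_v$ for each internal node. Put $x_{\rm root}=b_*/\sqrt2$, and for $v$ at depth $t$ put $x_{v\pm}=x_v\pm\rho\sqrt{\delta_t}\,b_v$. Then $\|x_v\|_2^2=1-\delta_t$. Define
$$\|x\|^2=\tfrac12\|x\|_2^2+\tfrac12\max_v\langle x_v+b_v,x\rangle^2.$$
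The second term is convex and $\|x\|^2\le\frac32\|x\|_2^2$. This gives (UC) with $\mu=1/3$.

A leaf point $u$ at or below $v\pm$ has $\langle x_v,u\rangle=1-\delta_t$ and $\langle b_v,u\rangle=\pm\rho\sqrt{\delta_t}$, where $\rho\sqrt{\delta_t}\le\delta_t$. Every other leaf point has $\langle b_v,u\rangle=0$. Hence all leaf points lie in the unit ball.

We also have $|\langle x_v+b_v/2,x\rangle|\le\frac12\|x\|_2+\frac12|\langle x_v+b_v,x\rangle|\le\|x\|$. So $e_v=(1-\langle x_v+b_v/2,\cdot\rangle)/2$ is a test. On the leaves of the two subtrees of $v$ it takes the values $\delta_t/2\mp\rho\sqrt{\delta_t}/4$, both at most $\delta_t$. The ball therefore shatters depth $n$ at scale $(\rho/2,\rho^2/2)$. Lemma 3 gives
$$V_T(K,\infty)\ge\tfrac1{32}\min\{T^{2/3},\rho\sqrt{nT}\}\ge c\sqrt{T\log T}.$$

(b) Put $\varepsilon=\min\{(\gamma/T)^{1/q},T^{-1/(q+1)}\}$, so that $\min\{\gamma,1/\varepsilon\}=\varepsilon^qT$. We must show that the regret is of order $\varepsilon T$.

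Give $\mathbb R\times\ell_q$ the $\ell_q$ norm. Since $K_q$ contains the ball of radius $1/2$, every half-gap is at most $\|x_{v+}-x_v\|_q$. Clarkson's inequality, which is (UC) with $\mu=1$, and (2) give $\mathbb E\sum_v\|x_{v+}-x_v\|_q^q\le2$. By (1),
$$\mathcal E_\gamma(2\varepsilon)\le4\min\{\gamma,1/\varepsilon\}\,\varepsilon^{2-q}=4\varepsilon^2T.$$
Theorem 1 gives the upper bound.

For the lower bound, let $n=\lfloor\varepsilon^{-q}\rfloor\in[1,T]$. Consider the points with $z=1-\varepsilon$ and $y\in\{\pm\varepsilon\}^n$. Each function $(1-z+y_i+2/\gamma)/4$ is a $\gamma$-test. On these points it takes the values $l=1/(2\gamma)$ and $r=w=l+\varepsilon/2\le1/(\varepsilon^qT)$. Thus $K_q$ shatters depth $n$ at scale $(\frac\varepsilon2\sqrt{\varepsilon^qT},\frac\varepsilon2)$. Since $n\ge\varepsilon^{-q}/2$, Lemma 3 gives regret at least $c\varepsilon T$. ∎

Part (a) shows that the logarithm in Theorem 4 is necessary for $q=2$. Part (b) shows that the factors $\sqrt\gamma$ in Corollary 1 and $\min\{\gamma,1/\varepsilon\}$ in Theorem 3 are optimal. The norm of $K_q$ is equivalent to the $\ell_q$ norm. So equivalent norms, which have the same rate for Lipschitz losses, can have different exponents for bounded losses.

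## 7. Conclusion

The Hellinger energy determines the minimax regret of bounded convex losses on every norm ball, for every Lipschitz constant, up to a factor $O(\log^{3/2}T)$. Finite asymmetry is the only further condition needed to pass from Lipschitz losses to bounded losses on a general convex set.

Three questions remain. We do not know whether the logarithmic factor in Corollary 1 can be removed. For asymmetric sets, our upper and lower bounds may differ by a further factor of order $s(K)$. Finally, the regularizer $-W$ is defined by a supremum over trees, and we do not give an efficient way to compute it for a general norm.

## References

[1] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[2] K. Sridharan and A. Tewari. Convex games in Banach spaces. COLT, 2010.

[3] N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. NeurIPS, 2011.

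[4] A. Rakhlin and K. Sridharan. Sequential probability assignment with binary alphabets and large classes of experts. arXiv:1501.07340, 2015.

[5] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.

[6] A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.

[7] S. Bubeck. Introduction to online optimization. Lecture notes, Princeton University, 2011.

[8] Y. Nesterov. Barrier subgradient method. Mathematical Programming, 2011.

[9] L. Orseau, T. Lattimore and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. ALT, 2017.

[10] C.-E. Tsai, H.-C. Cheng and Y.-H. Li. Online self-concordant and relatively smooth minimization, with applications to online portfolio selection and learning quantum states. arXiv:2210.00997, 2022.

[11] Y. Zhou, V. S. Portella, M. Schmidt and N. Harvey. Regret bounds without Lipschitz continuity: online learning with relative-Lipschitz losses. NeurIPS, 2020.

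[12] G. Pisier. Martingales with values in uniformly convex spaces. Israel Journal of Mathematics, 1975.

[13] K. Gatmiry, J. Schneider and S. Jegelka. Computing optimal regularizers for online linear optimization. Preprint, 2024.

[14] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.

[15] A. Rakhlin, K. Sridharan and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. Probability Theory and Related Fields, 2015.

[16] Z. Jia, Y. Polyanskiy and A. Rakhlin. On the minimax regret of sequential probability assignment via square-root entropy. COLT, 2025.

[17] N. Cesa-Bianchi, A. Conconi and C. Gentile. On the generalization ability of on-line learning algorithms. IEEE Transactions on Information Theory, 2004.

[18] K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Inventiones Mathematicae, 1994.

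[19] C. McCarthy. $c_p$. Israel Journal of Mathematics, 1967.

[20] A. Holevo. Bounds for the quantity of information transmitted by a quantum communication channel. Problems of Information Transmission, 1973.

## A. Appendix: Proofs of Lemmas

We use twice the following consequence of Hölder's inequality:
$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}.\tag{A.1}$$

### A.1. Proof of Lemma 1

By hypothesis, $x$ lies in the algebraic interior of $K$ relative to its affine hull. The Hahn–Banach theorem therefore gives an affine function $g\le f$ on $K$ with $g(x)=f(x)$. Put $a=1+f(x)-g$. Then $a(x)=1$ and $a(u)\ge1+f(x)-f(u)\ge0$ for all $u$.

Let $u,u'\in K$ and $0<\tau<\omega_{u'}(x)$. Then $x+\tau(u-u')\in K$, and this point is at $d_K$-distance at most $\tau$ from $x$. So
$$\tau\big(g(u)-g(u')\big)\le f\big(x+\tau(u-u')\big)-f(x)\le\gamma\tau.$$
Hence $\operatorname{osc}a\le\gamma$. ∎

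### A.2. Proof of Lemma 2

A *block* of length $k$ with test $e$ consists of the losses $\frac12-\xi_i(e-\frac12)$, where $\xi_1,\dots,\xi_k$ are independent fair signs. These losses are affine, $[0,1]$-valued and $1$-Lipschitz. Every learner has expected loss $k/2$ on the block. By (A.1), the sum $\Xi=\sum_i\xi_i$ satisfies $\mathbb E|\Xi|\ge\sqrt{k/3}$.

Rescale a nonconstant test to have infimum $0$ and supremum $1$. One block of length $T$ then gives $V_T(K,1)\ge\frac12\mathbb E|\Xi|\ge\sqrt{T/12}$.

For the second claim, put $k_v=\lfloor g_v^2/\varepsilon^2\rfloor$. The first claim gives $\varepsilon\ge2/\sqrt T$, so $k_v\le T$. The adversary walks down the tree. If fewer than $T$ rounds have been played when it reaches $v$, it plays a block of length $k_v$ with the test of $v$. It then moves to the child given by the sign of $\Xi$, tossing a fair coin if $\Xi=0$. After $T$ or more rounds have been played, it finishes the walk by fair coins.

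The walk is a random path. The number $\Lambda$ of rounds played is at most $2T$, and we pad to $2T$ rounds with zero losses. Against the final point of the path, a block at $v$ contributes expected regret
$$g_v\,\mathbb E|\Xi|\ge g_v\sqrt{k_v/3}\ge\varepsilon k_v/\sqrt3.$$
Restarting a learner after $T$ rounds shows that $V_{2T}(K,1)\le2V_T(K,1)\le\varepsilon T/4$. Hence $\mathbb E\Lambda\le T/2$ and $\Pr(\Lambda\ge T)\le1/2$.

These bounds hold in every subtree. Let $k^*$ be the maximum of $\mathbb E\sum_vk_v$ over subtrees. Nodes are omitted from $\Lambda$ only when $\Lambda\ge T$, so $k^*\le T/2+k^*/2$. Thus $k^*\le T$. Finally, $g_v^2\le2\varepsilon^2k_v$ whenever $g_v\ge\varepsilon$. ∎

### A.3. Proof of Lemma 3

We may assume $n\ge1$. The adversary plays $n$ blocks of length $k=\lfloor T/n\rfloor\ge T/(2n)$, followed by zero losses. It maintains a set $S$, initially $K$, that shatters the remaining depth. Let $e,l,r,w$ be the data of Definition 7 for $S$, and put $\pi=w/(1+w)\le1/2$.

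In each round of the block, the adversary independently plays $(1-e/w)_+$ with probability $\pi$, and plays $e$ otherwise. Both losses are convex and $[0,1]$-valued. They are $\gamma$-Lipschitz because $\operatorname{osc}e\le1$ and $w\ge\inf e$. At any point, the expected loss is at least
$$\pi(1-e/w)+(1-\pi)e=\pi.$$

Let $B$ count the rounds of the first kind, and put $Y=B-k\pi$. If $Y>0$, replace $S$ by its part where $r\le e\le w$. Otherwise, replace it by its part where $e\le l$. After all blocks, choose $u\in S$. In each block $e(u)\le w$, so the loss of $u$ in that block is
$$B\Big(1-\frac{e(u)}w\Big)+(k-B)e(u)=B-\frac{e(u)Y}\pi\le B-\frac{lY+(r-l)Y_+}\pi.$$
Given the earlier blocks, the expected regret in this block is therefore at least $(r-l)\mathbb EY_+/\pi$.

Put $\varsigma^2=\mathbb EY^2=k\pi(1-\pi)\ge k\pi/2$. Since $\mathbb EY^4\le\varsigma^2+3\varsigma^4$, inequality (A.1) gives
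$$\mathbb EY_+=\tfrac12\mathbb E|Y|\ge\tfrac14\min\{\varsigma,\varsigma^2\}\ge\tfrac18\min\{\sqrt{k\pi},k\pi\}.$$
We have $\pi\le w$ and $r-l\ge\max\{\varepsilon,\rho\sqrt w\}$. So each block contributes at least $\frac18\min\{\rho\sqrt k,\varepsilon k\}$. Summing over the $n$ blocks proves the claim. ∎

### A.4. Proof of Lemma 4

Put $b_j=\varepsilon j+\rho^2j^2$ and $I_j=[b_j,b_{j+1})$ for $j\ge0$. At most $2/\rho$ of these intervals meet $[0,1]$. For nonempty $S\subseteq K$ and a $\gamma$-test $e$, let $S_j=\{u\in S:e(u)\in I_j\}$. Call $j$ *full* if $\dim_{\rho,\varepsilon}(S_j)=\dim_{\rho,\varepsilon}(S)$.

We claim that two full indices differ by at most one. Suppose that $j$ and $k\ge j+2$ are full. Take $l=b_{k-1}$, $r=b_k$ and $w=\min\{b_{k+1},1\}$. Since $k\ge2$,
$$r-l=\varepsilon+\rho^2(2k-1)\ge\varepsilon+\rho^2(k+1)\ge\max\{\varepsilon,\rho\sqrt{b_{k+1}}\}.$$
Then $S$ shatters depth $\dim_{\rho,\varepsilon}(S)+1$, a contradiction. Let $j^*$ be the least full index, or $0$ if there is none. Every index outside $\{j^*,j^*+1\}$ is not full.

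The predictors are indexed by lists of at most $D$ pairs $(t,j)$, where the times $t\le T$ are distinct and $I_j$ meets $[0,1]$. There are at most $(1+2T/\rho)^D\le(3T/\rho)^D$ such lists. Each predictor maintains a set $S$, initially $K$. If its list contains $(t,j)$, then on receiving $e_t$ it predicts $b_j$ and replaces $S$ by $S_j$. At unlisted times it predicts $b_{j^*}$ and keeps $S$. If $S$ becomes empty, it predicts $0$ from then on.

Given $u$ and the tests, build a list by recording $(t,j)$ whenever $e_t(u)\in I_j$ and $j\notin\{j^*,j^*+1\}$. The point $u$ stays in $S$, and each record lowers the dimension of $S$. So there are at most $D$ records.

Write $y=e_t(u)$. The prediction of this list is some $b_i$ with $b_i\le y<b_{i+2}$. In particular, $\rho i\le\sqrt y$. If $\sqrt y\ge2\rho$, then
$$y-b_i\le2\varepsilon+4\rho^2i+4\rho^2\le2\varepsilon+6\rho\sqrt y.$$
Otherwise, $y-b_i\le y\le2\rho\sqrt y$. This proves (7). ∎
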